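# The Minimax Cost of a Diffusion Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretisation schedules for diffusion models are usually chosen by minimising a surrogate cost or an error bound for one solver. We determine instead the smallest worst-case error that any sampler can achieve from the scores at a fixed, data-independent set of noise levels $t_0<\dots<t_T$. Error means reverse KL divergence per coordinate to the data smoothed at level $t_0$, as the dimension $d$ tends to infinity. Scores are uniformly accurate to a tolerance between $e^{-o(d)}$ and $o(\sqrt d)$, and the budget of calls diverges but is subexponential.

For arbitrary compactly supported data, given draws from the noisiest level, the minimax error of every schedule is exactly $\frac12\sum_i(r_i-1-\log r_i)$, where $r_i=t_i/t_{i-1}$. For data in a ball of radius $\sqrt{vd}$, the minimax error of a fine schedule on a fixed range is asymptotic to its discrete energy in the metric $v/(4t^2(v+2t))$. Without such draws, the best $T$-step schedule for this class has error $(1+o(1))\operatorname{arcsinh}^2(\sqrt{v/2t_0})/T$ as $T\to\infty$. In this model no solver, of any order, improves the rate or the constant.

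## 1 Introduction

Let $p$ be a data distribution on $\mathbb R^d$ and let $\phi_t$ be the density of $\mathcal N(0,tI)$. Up to rescaling, the usual diffusion models learn the scores
$$
s_t=\nabla\log p_t,\qquad p_t=p*\phi_t .
$$
To generate a sample, one fixes a *schedule* $\mathcal T=\{t_i\}_{i=0}^T$ with $0<t_0<\dots<t_T$. The scores at these levels are then used to move from $p_{t_T}$ to $p_{t_0}$.

Williams, Campbell, Doucet and Syed (2024) proposed a geometric theory for choosing $\mathcal T$. They charge each step a weighted Fisher divergence and show that the total behaves like an energy divided by $T$. The optimal schedule is then a geodesic, with cost $\Lambda^2/T$ for a length $\Lambda$. As they point out, the real objective is harder to analyse because errors from different steps interact. Their Assumption 3.1 sets this aside by supposing that every step ends with an exact sample.

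This leaves a basic question open. Is the attainable sampling error really a sum of costs over the steps, and if so, in which metric? An analysis of one solver cannot settle this, since another solver might make better use of the same scores.

We answer the question in the minimax sense. The schedule is fixed before the data are chosen, and the sampler may be any randomised algorithm. It receives uniformly accurate scores of finite precision and has a diverging but subexponential budget of calls. We measure $\mathrm{KL}(\text{output}\,\|\,p_{t_0})/d$ as $d\to\infty$. There are three results.

1. **Data of unrestricted radius.** Given draws from $p_{t_T}$, the minimax error of every schedule equals the sum of the per-coordinate KL divergences between consecutive noise distributions (Theorem 2.1). The log-linear schedule is therefore exactly optimal for every $T$.
2. **Data in a ball of radius $\sqrt{vd}$.** With the same draws and fixed endpoints, the minimax error of fine schedules is governed by the local cost $\delta(t)=v/(4t^2(v+2t))$ (Theorem 2.2).
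3. **The optimal schedule for bounded data.** The geodesic takes equal steps in $\operatorname{arcsinh}\sqrt{v/2t}$. Without draws from $p_{t_T}$, the best error with $T$ steps is asymptotic to $\operatorname{arcsinh}^2(\sqrt{v/2t_0})/T$ (Theorem 3.1).

Thus the law $\Lambda^2/T$ holds for the worst-case error itself, with no assumption that the corrector mixes.

## 2 The Minimax Cost of a Schedule

### 2.1 Samplers on a Fixed Schedule

For $0<v<\infty$, let $\mathcal P_v$ be the set of distributions supported in $\{|z|^2\le vd\}$. Images with pixels in $[-1,1]$ have $v=1$. Let $\mathcal P_\infty$ be the set of all compactly supported distributions.

**Definition 2.1.** An *oracle* for $p$ with tolerance $e_d$ is a family of Borel maps $\hat s_0,\dots,\hat s_T$ such that
$$
\sqrt{t_i}\,|\hat s_i(x)-s_{t_i}(x)|\le e_d\qquad\text{for all } i \text{ and } x.
$$
A *sampler* is an adaptive randomised algorithm that accesses $p$ only through *calls*. A call either evaluates $\hat s_i(x)$ at a chosen $(i,x)$ or returns an independent draw from $p_{t_T}$. The sampler may revisit levels, and its other computation is unrestricted.

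The following is in force in all three theorems.

**Assumption 2.1.** The budget $N_d$ satisfies $N_d\to\infty$ and $\log N_d=o(d)$. The tolerance satisfies $e_d\ge e^{-o(d)}$ and $e_d^2=o(d)$.

**Definition 2.2.** The *minimax cost* of $\mathcal T$ in dimension $d$ is
$$
\mathcal R_{v,d}(\mathcal T)=\inf_{\text{samplers}}\ \sup_{p\in\mathcal P_v,\ \hat s}\ \frac1d\,\mathrm{KL}(q\,\|\,p_{t_0}).
$$
Here $q$ is the output law, and the sampler makes at most $N_d$ calls in expectation on every input. We write $\mathcal R^\circ_{v,d}$ for the same quantity when draws from $p_{t_T}$ are forbidden.

A statement about $\mathcal R_v$ or $\mathcal R_v^\circ$ is asserted for both the lower and the upper limit as $d\to\infty$, with $\mathcal T$ fixed.

This direction of KL is an expectation under the sampler's own law, so it includes the errors that accrue along the way. It also controls atypical outputs, since every event $E$ satisfies
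$$
\mathrm{KL}(q\,\|\,p_{t_0})\ \ge\ q(E)\log\frac1{p_{t_0}(E)}-\log 2. \tag{1}
$$

### 2.2 The Incremental Cost

Set $c(r)=\frac12(r-1-\log r)$, so that $d\,c(t/t')=\mathrm{KL}(\mathcal N(0,tI)\,\|\,\mathcal N(0,t'I))$.

**Theorem 2.1.** *Under Assumption 2.1, every schedule satisfies*
$$
\mathcal R_\infty(\mathcal T)=\sum_{i=1}^T c(t_i/t_{i-1}).
$$
*For given $T$, $t_0$ and $t_T$, the unique minimiser is $t_i=t_0(t_T/t_0)^{i/T}$.*

By data processing, $d\,c(t/t')$ is the largest possible value of $\mathrm{KL}(p_t\|p_{t'})$, and a point mass attains it. For a point mass, the corrector-optimised cost of Williams et al. is $d(r-1)^2/r$ with $r=t/t'$. This agrees with $4d\,c(r)$ to leading order as $r\to1$.

Both halves of the theorem can be understood from one application of Jensen's inequality (Lemma A.1):
$$
\log p_{t/r}(x)-\log p_t(x)\ \ge\ -d\,c(r)-\frac{(r-1)t}{2}\Big(\Delta\log p_t(x)+|s_t(x)|^2\Big). \tag{2}
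$$
A Langevin corrector run for an exponentially distributed time recovers the last term in expectation, whatever the current law of $x$. Only $d\,c(r)$ is lost. Conversely, we build data for which that loss cannot be avoided in any gap of the schedule.

### 2.3 The Local Cost for Bounded Data

When the data are bounded, steps at high noise are cheaper. Define
$$
\delta(t)=\frac{v}{4t^2(v+2t)},\qquad \psi(t)=\operatorname{arcsinh}\sqrt{\frac v{2t}},\qquad \lambda_i=\psi(t_{i-1})-\psi(t_i). \tag{3}
$$
Since $\psi'=-\sqrt\delta$, the number $\lambda_i$ is the length of step $i$ in the metric $\delta$.

**Theorem 2.2.** *Fix $v<\infty$ and the endpoints $t_0=t_{\min}$ and $t_T=t_{\max}$. Under Assumption 2.1,*
$$
\mathcal R_v(\mathcal T)=(1+o(1))\sum_{i=1}^T\lambda_i^2
$$
*uniformly over schedules as $\max_i(t_i-t_{i-1})\to0$.*

## 3 Minimax-Optimal Schedules

### 3.1 Length and Energy

Following Williams et al., we say that an increasing $C^1$ bijection $\varphi:[0,1]\to[t_{\min},t_{\max}]$ *generates* the schedule $\mathcal T_{\varphi,T}=\{\varphi(i/T)\}_{i=0}^T$. Its energy and the length of the path are
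$$
E(\varphi)=\int_0^1\delta(\varphi(u))\dot\varphi(u)^2\,du,\qquad \Lambda=\psi(t_{\min})-\psi(t_{\max}).
$$

**Theorem 3.1.** *Let $v<\infty$ and let Assumption 2.1 hold.*

*(i) Every generator satisfies $\lim_{T\to\infty}T\,\mathcal R_v(\mathcal T_{\varphi,T})=E(\varphi)\ge\Lambda^2$. Equality holds exactly for*
$$
\varphi^*(u)=\frac{v}{2\sinh^2\!\big(\psi(t_{\min})-\Lambda u\big)}. \tag{4}
$$

*(ii) Fix only $t_0$, and let $\mathcal T$ range over all schedules with at most $T$ steps. Then*
$$
\lim_{T\to\infty}\ T\,\inf_{\mathcal T}\mathcal R^\circ_v(\mathcal T)=\operatorname{arcsinh}^2\sqrt{\frac{v}{2t_0}} .
$$

Schedule (4) is approximately log-linear for $t\ll v$ and approximately uniform in $1/\sqrt t$ for $t\gg v$. Part (ii) covers multistep and Runge–Kutta methods of every order, provided all their evaluation levels are counted in $\mathcal T$.

The three theorems follow from the two propositions below. The deductions are in Appendix C.

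### 3.2 A Sampler That Attains the Cost

The sampler is a variant of annealed Langevin dynamics. It has a parameter $\alpha\in(0,1/8]$ and contraction factors $\beta_i\in[0,1)$. Put
$$
h_i=\frac{t_i}{t_{i-1}}-1,\qquad \mu_i=\min\{h_i,\alpha/2\},\qquad \pi_i=\frac{\mu_i}{h_i},\qquad \beta_i^+=\frac{\pi_i(1+h_i)\beta_i}{1-\pi_i}.
$$
If $\pi_i=1$ we require $\beta_i=0$ and set $\beta_i^+=0$. The initial law $q_T$ is either $p_{t_T}$ or $\mathcal N(0,t_TI)$. Each $\xi$ below is a fresh standard Gaussian vector.

**Algorithm 1** (`LookAheadAnnealing`)

1. Draw $x\sim q_T$. Set $w=0$ and $i=T$.
2. While $i\ge1$, perform one *step*:
   - (a) Draw $S$ exponential with mean $(1+2\alpha)\mu_i$, and set $x\leftarrow x+Sw+\sqrt{St_i}\,\xi$.
   - (b) Set $w\leftarrow t_i\,\hat s_i(x+\alpha w)$.
   - (c) With probability $\pi_i$, set $x\leftarrow(1-\beta_i)x$ and $i\leftarrow i-1$. Otherwise set $x\leftarrow(1+\beta_i^+)x$.
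3. Return $x+\alpha w+\sqrt{\alpha t_0}\,\xi$.

Write $L=\sum_ih_i$ and $H=\sum_ih_i^2$. The expected number of score evaluations is $\sum_i1/\pi_i\le T+2L/\alpha$. Define
$$
k_0=\frac{\mathrm{KL}(q_T\|p_{t_T})}{d},\qquad \epsilon_\alpha=\frac\alpha2+\alpha L+(\alpha T+2L)\frac{e_d^2}{d}.
$$

**Proposition 3.1.** *In every dimension, the output law $q$ of Algorithm 1 satisfies the following.*

*(a) If $p\in\mathcal P_\infty$ and all $\beta_i=0$, then*
$$
\tfrac1d\mathrm{KL}(q\|p_{t_0})\le k_0+\epsilon_\alpha+\sum_ic(t_i/t_{i-1}).
$$

*(b) There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $p\in\mathcal P_v$, $\beta_i=h_i/(2+v/t_i)$, $\alpha\le\min_ih_i^2$ and $\Theta:=H+k_0+\epsilon_\alpha\le c_0$. Then*
$$
\tfrac1d\mathrm{KL}(q\|p_{t_0})\le k_0+\epsilon_\alpha+\sum_i\lambda_i^2+C_0\Theta^{3/2}.
$$

The proof is in Appendix A. The look-ahead in (b) of the algorithm pays for freezing the drift between calls. The random dilations produce the factor $v/(v+2t)$.

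### 3.3 Data That Force the Cost

For $t>t'$ define
$$
\mathcal L_v(t,t')=\frac12\int_{1/t}^{1/t'}\frac{1/t'-g}{g\,(g+2/v)}\,dg .
$$
This increases to $c(t/t')$ as $v\to\infty$.

**Proposition 3.2.** *Let Assumption 2.1 hold, and let $v<\infty$, $0<\varepsilon\le1/10$ and $1\le n\le T$. Put $K=\sum_{i=1}^n\mathcal L_v(t_i,t_{i-1})$. If*
$$
\max_{i\le n}(t_i-t_{i-1})\le\varepsilon v\qquad\text{and}\qquad K\le\frac{\varepsilon^3}4\min\Big\{\frac v{t_n},\frac{v^2}{t_n^2}\Big\}, \tag{5}
$$
*then $\mathcal R_v(\mathcal T)\ge(1-6\varepsilon)K$.*

The proof, in Appendix B, places one random point cloud in each gap of the schedule. At the upper end of its gap, a cloud is just dense enough to look like a continuum. At the lower end, a query misses its points, and its contribution falls below that of the next cloud, which is denser but exponentially lighter.

The sampler therefore sees only continua and never locates a data point. Its output is explained only by the last and lightest component. Because the ratios of the masses multiply, the costs of the gaps add.

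### 3.4 Related Work

The length and energy formalism is that of Williams et al. (2024), who adapt ideas from parallel tempering (Syed et al., 2022). Annealed Langevin dynamics with geometric noise levels is due to Song and Ermon (2019).

Several works bound or optimise the error of specified solvers. These include Benton et al. (2024), Aghapour et al. (2026), Hurault et al. (2026) and Wainwright (2026). Becker et al. (2026) obtain optimal schedules for Gaussian targets, with lower bounds for oblivious score-span algorithms. Nitanda et al. (2026) give reverse KL bounds for annealed Langevin dynamics in terms of smoothness and log-Sobolev constants.

The closest results concern arbitrary samplers. Xun and Price (2026) proved that $\tilde\Omega(\sqrt d)$ levels are necessary for nontrivial total variation accuracy with polynomially many calls to $L^p$-accurate scores. Chen et al. (2026) and Wang and Zhang (2026) gave matching samplers. These results identify, up to logarithms, when the total error becomes small. They do not give the error of a specified schedule, and we know of no earlier published work that does so over all samplers.

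Our lower bound borrows hidden random codebooks and the coupling to an uninformative oracle from Xun and Price. Wang and Zhang also combine codebooks of many sizes in one target. The transition within each cloud is that of the random energy model (Derrida, 1981), and Lemma B.3 is a soft-covering statement in the spirit of Wyner (1975). The new ingredient is that exponentially weighted clouds mask one another. This lets the oracle be exponentially accurate at every point and yields sharp constants.

Our upper bound uses a discrete form of Föllmer's entropy inequality (see Lehec, 2013) and the principle that exponential times see time averages (Wolff, 1982). The look-ahead is modelled on optimistic gradient methods (Popov, 1980). Exponential clocks are used in optimisation by Even et al. (2021).

## 4 A Worked Example

Take $v=1$ and the range $\sqrt t\in[0.002,80]$ of Karras et al. (2022). Evaluating the energy in Theorem 3.1(i) gives the following approximate values.

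| Schedule | $\lim_T T\,\mathcal R_1$ |
|---|---|
| Hyperbolic sine, equation (4) | 43 |
| Log-linear | 62 |
| Karras et al., exponent 7 | 98 |

These numbers describe worst-case KL divergence. They do not predict FID on a particular dataset.

## 5 Discussion

For schedules fixed in advance, the high-dimensional minimax error is additive over the steps, and its optimisation is a geodesic problem with a closed-form solution. Additivity is exact for unrestricted radius and asymptotic in the mesh for bounded data.

The results have four limitations.

- The data may depend on the schedule, so the lower bound does not cover schedules that are learned from the data or randomised.
- The lower bound needs a positive tolerance, although one as small as $e^{-\sqrt d}$ is enough.
- The upper bound assumes uniform score accuracy, which is stronger than accuracy in $L^2(p_t)$.
- The limit $d\to\infty$ is taken before $T\to\infty$.

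The first leaves a precise open question: can learned schedules improve on the rate $1/T$ in the worst case?

## A Analysis of the Sampler

Write $\ell_t=\log p_t$. Since $p$ has compact support, $\ell_t$ has bounded Hessian, and $s_t$ and $\hat s_i$ grow at most linearly. Hence every quantity below that involves a bounded number of steps is integrable.

### A.1 Changing the Level

**Lemma A.1.** *We have $\Delta\ell_t\ge-d/t$. Moreover, for $\varrho\ge1$ and $y,D\in\mathbb R^d$,*
$$
\ell_{t/\varrho}(y+D)-\ell_t(y)\ \ge\ -d\,c(\varrho)-\frac{\varrho-1}2\,Q+\varrho\langle s_t(y),D\rangle-\frac{\varrho|D|^2}{2t},
$$
*where $Q=t\,(\Delta\ell_t(y)+|s_t(y)|^2)$.*

*Proof.* Let $Z$ have the posterior law $\phi_t(y-z)p(dz)/p_t(y)$. Differentiating $p_t$ gives
$$
\mathbb EZ-y=ts_t(y),\qquad \operatorname{tr}\operatorname{Cov}Z=td+t^2\Delta\ell_t(y).
$$
This proves the first claim and shows that $\mathbb E|Z-y|^2=t(d+Q)$. The left side of the second claim equals
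$$
\frac d2\log\varrho+\log\mathbb E\exp\frac{|y-Z|^2-\varrho|y+D-Z|^2}{2t}.
$$
Apply Jensen's inequality and expand the square. ∎

### A.2 A Lyapunov Function

Consider a step at level $t=t_i$, and drop the index $i$. Let $\tilde x$ be the position after move (a). Move (c) maps $(\tilde x,t)$ to $((1+b)\tilde x,\,t/\varrho)$. Here $(\varrho,b)$ equals $(1+h,-\beta)$ with probability $\pi$ and $(1,\beta^+)$ otherwise. Our choices give
$$
\mathbb E\varrho=1+\mu,\qquad \mathbb E[\varrho b]=0. \tag{6}
$$

Let $(x_k,w_k,t^{(k)})$ be the state after $k$ steps. Define
$$
A_k=\log q_T(x_0)+\sum_{j=1}^k\Big(\frac{S_j|w_{j-1}|^2}{2t^{(j-1)}}-d\log(1+b_j)\Big),
$$
$$
\Phi_k=A_k-\ell_{t^{(k)}}(x_k+\alpha w_k)+\frac{\alpha|w_k|^2}{2t^{(k)}} .
$$
The *clock* $\omega$ consists of all durations $S_j$ and all coins. It is independent of $x_0$ and of the Gaussian vectors, and it determines the levels and dilations. Put
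$$
K_k=\mathbb E[\Phi_k\mid\omega]+\alpha d/2 .
$$
In particular $K_0=d(k_0+\alpha/2)$.

**Lemma A.2.** *For every step $k$,*
$$
\mathrm{KL}\big(\mathrm{Law}(x_k\mid\omega)\,\big\|\,p_{(1+\alpha)t^{(k)}}\big)\le K_k ,
$$
*so $K_k\ge0$. If $k$ is the last step, then also $\mathrm{KL}(\mathrm{Law}(\text{output}\mid\omega)\,\|\,p_{t_0})\le K_k$.*

*Proof.* Condition on $\omega$ throughout. Let $u_j=w_{j-1}/\sqrt{t^{(j-1)}}$ and
$$
M=\exp\Big(-\sum_{j\le k}\big(\sqrt{S_j}\langle u_j,\xi_j\rangle+\tfrac12S_j|u_j|^2\big)\Big).
$$
Under the measure with density $M$, the vectors $\xi_j+\sqrt{S_j}u_j$ are independent standard Gaussians, independent of $x_0$. Under that measure $x_k=Jx_0+V$, where $J=\prod_{j\le k}(1+b_j)$ and $V$ is independent of $x_0$.

Consequently every probability density $f$ satisfies
$$
\mathbb E\big[M J^df(x_k)/q_T(x_0)\big]=1 .
$$
Take $f\propto e^gp_s$ with $g$ bounded and $s>0$. Jensen's inequality gives $\mathbb E\log f(x_k)\le\mathbb EA_k$. Optimising over $g$ in the Donsker–Varadhan formula yields
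$$
\mathrm{KL}(\mathrm{Law}(x_k)\,\|\,p_s)\le\mathbb E[A_k-\ell_s(x_k)]. \tag{7}
$$

By Cauchy–Schwarz, $|x-z|^2/(1+\alpha)\le|x+\alpha w-z|^2+\alpha|w|^2$. Therefore
$$
\ell_t(x+\alpha w)\le\ell_{(1+\alpha)t}(x)+\frac{\alpha|w|^2}{2t}+\frac{\alpha d}2 .
$$
With (7), this proves the first claim.

The output is one more move of type (a), with $S=\alpha$ and no dilation. It adds $\alpha|w_k|^2/2t_0$ to $A_k$. Since $\Delta\ell_{t_0}\ge-d/t_0$, we have
$$
\mathbb E\,\ell_{t_0}(\text{output})\ge\mathbb E\,\ell_{t_0}(x_k+\alpha w_k)-\alpha d/2 .
$$
Applying (7) after this move proves the second claim. ∎

**Lemma A.3.** *Conditionally on the past, the expected increase of $\Phi$ in one step at level $t$ is at most*
$$
\pi d\,c(1+h)+\alpha\mu d+\alpha e_d^2-d\,\mathbb E\log(1+b)+\mathbb E[\varrho b^2]\,\frac{\mathbb E|\tilde x|^2}{2t}. \tag{8}
$$

*Proof.* Let $(x,w)$ be the current state, let $y=\tilde x+\alpha w$ be the query point, and put $\eta=(1+2\alpha)\mu$. Write
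$$
u=w/\sqrt t,\qquad a=\sqrt t\,s_t(y),\qquad \hat a=\sqrt t\,\hat s(y).
$$
With $Q$ as in Lemma A.1, we have $Q\ge|a|^2-d$.

*Move (a).* The function $g(\sigma)=\mathbb E\,\ell_t(x+\alpha w+\sigma w+\sqrt{\sigma t}\,\xi)$ has derivative $\mathbb E[\langle w,s_t\rangle+\frac t2\Delta\ell_t]$, evaluated at the same point. Since $S$ is exponential with mean $\eta$, integration by parts gives $\mathbb Eg(S)-g(0)=\eta\,\mathbb Eg'(S)$. Hence
$$
\mathbb E\Big[\ell_t(y)-\ell_t(x+\alpha w)-\tfrac12S|u|^2\Big]=\frac\eta2\,\mathbb E\big[Q-|a-u|^2\big]. \tag{9}
$$

*Moves (b) and (c).* The new look-ahead point is $y+D$, where $D=b\tilde x+\alpha\sqrt t(\hat a-u)$. Apply Lemma A.1 and average over $(\varrho,b)$. By (6), all terms linear in $b$ vanish. The log density therefore gains at least
$$
-\pi d\,c(1+h)-\frac\mu2Q+(1+\mu)\Big(\alpha\langle a,\hat a-u\rangle-\frac{\alpha^2}2|\hat a-u|^2\Big)-\mathbb E[\varrho b^2]\frac{|\tilde x|^2}{2t}.
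$$
The last term of $\Phi$ increases on average by $\frac\alpha2((1+\mu)|\hat a|^2-|u|^2)$. Subtracting this from the third term above leaves
$$
\frac{(1+\mu)\alpha}2\Big(|a-u|^2-|a-\hat a|^2-\alpha|\hat a-u|^2\Big)-\frac{\alpha\mu}2|u|^2 .
$$
Now use $|a-\hat a|\le e_d$, $|\hat a-u|^2\le2|a-u|^2+2e_d^2$, $|u|^2\le2|a|^2+2|a-u|^2$ and $2\mu\le\alpha\le1/8$. The last display is at least
$$
\Big(\frac{3\alpha}8-\alpha\mu\Big)|a-u|^2-\alpha\mu|a|^2-\alpha e_d^2 .
$$

*Combining.* Add (9). The coefficient of $|a-u|^2$ becomes $\frac38\alpha-\frac12(1+4\alpha)\mu$, which is nonnegative. The terms in $Q$ and $|a|^2$ become $\alpha\mu(Q-|a|^2)\ge-\alpha\mu d$. Including the Jacobian term of $A_k$ gives (8). ∎

### A.3 Proof of Proposition 3.1

Let $\tau_i$ be the step at which the sampler leaves level $i$. The expected number of steps at that level is $1/\pi_i$. The coin of a step is independent of its $\tilde x$ and of the past. Hence, for $n\le\infty$,
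$$
\pi_i\,\mathbb E\sum_{k\le n,\ k\text{ at level }i}|\tilde x_k|^2=\mathbb E\big[|\tilde x_{\tau_i}|^2;\ \tau_i\le n\big]=:t_id\,M_i^{(n)} .
$$

By convexity of KL and Lemma A.2, $\mathrm{KL}(q\|p_{t_0})\le\mathbb EK_{\tau_1}$. Sum (8) up to step $\tau_1\wedge n$ and let $n\to\infty$, using Fatou's lemma for $K\ge0$. This gives
$$
\frac{\mathrm{KL}(q\|p_{t_0})}d\le k_0+\epsilon_\alpha+\sum_i\Big(c(1+h_i)-\frac{\mathbb E\log(1+b)}{\pi_i}+\frac{\mathbb E[\varrho b^2]}{2\pi_i}M_i^{(\infty)}\Big), \tag{10}
$$
where $(\varrho,b)$ has its level-$i$ law in the $i$th term. If all $\beta_i=0$, the last two terms in the sum are absent. This proves (a).

For (b), all implicit constants are absolute. Take $c_0\le1/16$, so that $h_i\le1/4$ and $\pi_i\le h_i/2$. Put $\bar M_i=1+v/t_i$. Then $\beta_i=h_i/(1+\bar M_i)$ and $\beta_i^2\bar M_i\le h_i^2$. Taylor expansion gives
$$
\frac{\mathbb E[\varrho b^2]}{\pi_i}=\beta_i^2(1+O(h_i)),\qquad -\frac{\mathbb E\log(1+b)}{\pi_i}\le-h_i\beta_i+\frac{\beta_i^2}2+O(h_i^3). \tag{11}
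$$

*A moment bound.* Suppose that $\mathrm{KL}(\mathrm{Law}(X)\|p_s)\le kd$. Draw $Z$ from the posterior at level $s$ given $X$. The chain rule gives
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Z)\,\|\,\mathcal N(Z,sI)\big)\le kd .
$$
Talagrand's (1996) inequality states that $W_2^2(\cdot,\mathcal N(z,sI))\le2s\,\mathrm{KL}(\cdot\,\|\,\mathcal N(z,sI))$. Since $|Z|^2\le vd$, it follows that
$$
\mathbb E|X|^2\le\big(\sqrt{(v+s)d}+\sqrt{2skd}\big)^2\le(v+s)d\,(1+\sqrt{2k})^2 .
$$

*Closing the estimate.* For finite $n$ let $k^{(n)}=\max_i\mathbb EK_{\tau_i\wedge n}/d$, which is finite. Apply the moment bound conditionally on $\omega$ to $x_{\tau_i}=(1-\beta_i)\tilde x_{\tau_i}$, using Lemma A.2 with $s=(1+\alpha)t_{i-1}\le t_i$. Minkowski's inequality over $\omega$ gives
$$
M_i^{(n)}\le(1-\beta_i)^{-2}\,\bar M_i\,\big(1+\sqrt{2k^{(n)}}\big)^2 .
$$
Summing (8) up to $\tau_i\wedge n$, with (11) and $c(1+h)\le h^2/4$, gives
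$$
k^{(n)}\le k_0+\epsilon_\alpha+O(H)+O\Big(\sum_i\beta_i^2M_i^{(n)}\Big)\le O(\Theta)+O(H)\,k^{(n)} .
$$
For small $c_0$ we conclude that $k^{(n)}=O(\Theta)$ uniformly in $n$. By monotone convergence, $M_i^{(\infty)}\le\bar M_i(1+O(\sqrt\Theta))$.

The $i$th term of (10) is therefore at most
$$
\frac{h_i^2}4-h_i\beta_i+\frac{\beta_i^2}2(1+\bar M_i)+O(h_i^2\sqrt\Theta)=\frac{h_i^2}4\cdot\frac v{v+2t_i}+O(h_i^2\sqrt\Theta).
$$
The main term equals $(1+h_i)^2\delta(t_i)(t_i-t_{i-1})^2$. Since $\delta$ is decreasing, this is at most $\lambda_i^2+O(h_i^3)$. Summing over $i$ proves (b). ∎

## B Proof of Proposition 3.2

Constants in this appendix may depend on $\mathcal T$, $v$ and $\varepsilon$. They never depend on $d$ or on a query point $x$. Write $\gamma_i=1/t_i$.

### B.1 The Random Target

Let $I=[(1-2\varepsilon)v,v]$, let $\rho_0=(1-\varepsilon)v$, and define
$$
\kappa(\rho)=K(\rho-\rho_0)^2/(\varepsilon v)^2 .
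$$
Thus $\kappa\ge K$ outside the interior of $I$. By (5), on $(0,v]$ we have
$$
2|\kappa'|\le\varepsilon\gamma_n,\qquad 0<2\kappa''\le\varepsilon\gamma_n^2. \tag{12}
$$

Put $a_n=0$ and $a_{j-1}=a_j+(1-6\varepsilon)\mathcal L_v(t_j,t_{j-1})$, so that $a_0=(1-6\varepsilon)K$. For $1\le j\le n$, choose $\theta_j\in(\gamma_j,\gamma_{j-1})$ so close to $\gamma_j$ that
$$
(1-5\varepsilon)\,\mathcal L_v(1/\theta_j,t_{j-1})>a_{j-1}-a_j. \tag{13}
$$
For $\rho\in I$ set
$$
R_j(\rho)=\tfrac12\log\big(1+\rho(\theta_j+2\kappa'(\rho))\big),
$$
which is positive by (12).

Let $\sigma_\rho$ be the uniform law on $\{|z|^2=\rho d\}$. The random measure $\nu$ is the sum of $n+1$ independent *layers*:

- Layer $0$ is the deterministic measure $e^{-da_0}\int_0^v\sigma_\rho\,d\rho$.
- Layer $j\ge1$ is carried by a Poisson process with intensity $\int_Ie^{dR_j(\rho)}\sigma_\rho\,d\rho$. A point with $|z|^2=\rho d$ has mass $e^{-d(R_j(\rho)+\kappa(\rho)+a_j)}$.

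The target is $p=\nu/\nu(\mathbb R^d)$, which lies in $\mathcal P_v$.

Fix a level $i$ and a point $x$. Let $u=x/|x|$, or a fixed unit vector if $x=0$. To a point $z$ of layer $j$ we assign the *cell* $(j,m,\rho)$, where $m=\langle z,u\rangle/\sqrt d$ and $\rho=|z|^2/d$. For $m^2<\rho$ define
$$
G(m,\rho)=\tfrac12\log(1-m^2/\rho),\qquad U_j=R_j+G,
$$
$$
W_j=G-\kappa-a_j-\tfrac12\gamma_i\rho\quad(j\ge1),\qquad W_0=G-a_0-\tfrac12\gamma_i\rho .
$$

Under $\sigma_\rho$, the variable $m$ has density $C_d\,\rho^{-1/2}e^{(d-3)G}$, where $\frac12\le C_d\le\sqrt d$ for $d\ge3$. Thus $U_j$ is the exponential rate of the number of points in a cell. The expected contribution of a set $\mathcal C$ of cells to $(\nu*\phi_{t_i})(x)$ is
$$
\mathcal I(\mathcal C)=\phi_{t_i}(x)\,C_d\sum_j\iint_{(j,m,\rho)\in\mathcal C}e^{\eta m}\,e^{dW_j}\,\rho^{-1/2}e^{-3G}\,dm\,d\rho, \tag{14}
$$
where $\eta=\gamma_i|x|\sqrt d\ge0$.

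### B.2 Sparse Cells Never Dominate

Call a cell *regular* at level $i$ if $j=0$, or if $1\le j\le i$ and $U_j>0$. Call it *exposed* if $j\ge1$, $U_j\ge0$ and it is not regular.

**Lemma B.1.** *For every exposed cell there is a regular cell with the same $m$ and strictly larger $W$.*

*Proof.* Define
$$
B=2\partial_\rho G=\frac1{\rho-m^2}-\frac1\rho,\qquad \Gamma=B-2\kappa' .
$$
Then $1+\rho B=e^{-2G}$, so $U_j$ has the sign of $\theta_j-\Gamma$. The function $\Gamma$ increases with $m^2$, and for $j\ge1$,
$$
\partial_\rho W_j=\frac{\Gamma-\gamma_i}2,\qquad -\partial_\rho\Gamma=B\Big(B+\frac2\rho\Big)+2\kappa''>0. \tag{15}
$$

*Case $j\le i$.* Here $U_j=0$, so $\Gamma=\theta_j>\gamma_i$. If $\rho<v$, a small increase of $\rho$ raises $W_j$ and makes $U_j$ positive. If $\rho=v$, then $\kappa(\rho)=K>a_0$, so the cell $(0,m,v)$ has larger $W$.

*Case $j>i$.* Here $\Gamma(m,\rho)\le\theta_j<\gamma_{j-1}\le\gamma_i$. Choose $m_*\ge|m|$ with $\Gamma(m_*,\rho)=\theta_j$. By (12), $m_*>0$. Since $\Gamma(m_*,\cdot)$ diverges at $m_*^2$, there is $\rho'\in(m_*^2,\rho)$ with $\Gamma(m_*,\rho')=\gamma_{j-1}$.

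On the segment $\{m_*\}\times[\rho',\rho]$ we have $\Gamma\ge\gamma_n$. So (12) gives $(1-\varepsilon)\Gamma\le B\le(1+\varepsilon)\Gamma$. By (15) and (5),
$$
\rho-\rho'\le\int_{\theta_j}^{\gamma_{j-1}}\frac{dg}{(1-\varepsilon)^2g^2}\le2\varepsilon v .
$$
Hence $\rho'\ge(1-4\varepsilon)v$. Using (12) and (15) again, on this segment
$$
|\partial_\rho\Gamma|\le\frac{1+\varepsilon}{1-4\varepsilon}\,\Gamma\Big(\Gamma+\frac2v\Big)\le\frac{\Gamma(\Gamma+2/v)}{1-5\varepsilon}.
$$

Moving from $(m,\rho)$ to $(m,\rho')$ increases $G-\kappa-\gamma_i\rho/2$ by
$$
\frac12\int_{\rho'}^{\rho}\big(\gamma_i-\Gamma(m,s)\big)\,ds\ \ge\ \frac12\int_{\rho'}^{\rho}\big(\gamma_{j-1}-\Gamma(m_*,s)\big)\,ds\ \ge\ (1-5\varepsilon)\,\mathcal L_v(1/\theta_j,t_{j-1}).
$$
The last step substitutes $g=\Gamma(m_*,s)$. By (13), this increase exceeds $a_{j-1}-a_j$.

If $j=1$ or $\rho'\notin I$, then $\kappa(\rho')+a_{j-1}\ge a_0$. The regular cell $(0,m,\rho')$ therefore has strictly larger $W$.

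Otherwise $(j-1,m,\rho')$ has strictly larger $W$. It also has $U_{j-1}>0$, because $\Gamma(m,\rho')\le\gamma_{j-1}<\theta_{j-1}$. If $j-1=i$ it is regular. If not, repeat the argument from this cell; the layer index decreases each time. ∎

For $\zeta>0$, split the cells into three classes:

- $\mathcal G$ contains layer $0$ and the cells with $1\le j\le i$ and $U_j>\zeta$.
- $\mathcal E$ contains the cells with $j\ge1$ and $U_j<-\zeta$.
- $\mathcal B$ contains the rest.

The set $\mathcal B$ is compact and decreases to the set of exposed cells as $\zeta\downarrow0$. The strict inequalities of Lemma B.1 persist in a neighbourhood of each exposed cell, for an interval of values of $\rho'$. Taking a finite subcover, we obtain the following for all small $\zeta$ and all $0\le i\le T$.

**(∗)** For each $(j,m,\rho)\in\mathcal B$ there are a layer $l$ and an interval of length $\zeta$ such that every $\rho'$ in it satisfies $(l,m,\rho')\in\mathcal G$ and $W_l(m,\rho')\ge W_j(m,\rho)+\zeta$.

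Fix such a $\zeta$ that also satisfies
$$
\zeta<\frac12\log\frac{1+\rho_0\theta_n}{1+\rho_0\gamma_n}. \tag{16}
$$

### B.3 Calls Reveal Nothing

Let
$$
f_i(x)=\int\phi_{t_i}(x-z)\,\nu(dz),\qquad g_i(x)=\int z\,\phi_{t_i}(x-z)\,\nu(dz),
$$
so that $s_{t_i}=(g_i/f_i-x)/t_i$. Let $\bar f_i(x)=\mathcal I(\mathcal G)>0$ and $\bar g_i(x)$ be the expected contributions of $\mathcal G$ to these integrals. Put $\bar s_i=(\bar g_i/\bar f_i-x)/t_i$. The barred functions are deterministic.

**Lemma B.2.** *For each fixed $i$ and $x$, with probability $1-e^{-\Omega(d)}$,*
$$
|f_i(x)/\bar f_i(x)-1|\le e^{-\Omega(d)}\qquad\text{and}\qquad|s_{t_i}(x)-\bar s_i(x)|\le e^{-\Omega(d)} .
$$

*Proof.* We treat the three classes in turn.

*The class $\mathcal E$.* Here $G<-R_j-\zeta$. The density of $m$ then shows that the expected number of points in $\mathcal E$ is $O(\sqrt d\,e^{-\zeta d})$. So there are none, outside an event of that probability.

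*The class $\mathcal B$.* The factor $\rho^{-1/2}e^{-3G}$ in (14) is bounded above on $\mathcal B$ and is at least $v^{-1/2}$ everywhere. For each $m$, apply (∗) to a cell of $\mathcal B$ that maximises $W$ at that $m$. The factor $e^{\eta m}$ is the same for both cells. Integrating over $m$ gives
$$
\mathcal I(\mathcal B)\le O(e^{-\zeta d})\,\bar f_i(x). \tag{17}
$$
By Markov's inequality, $\mathcal B$ contributes at most $e^{-\zeta d/2}\bar f_i(x)$ with probability $1-O(e^{-\zeta d/2})$.

*The class $\mathcal G$.* Layer $0$ is deterministic. A single point in a cell $(j,m,\rho)\in\mathcal G$ with $j\ge1$ contributes
$$
F=\phi_{t_i}(x)\,e^{\eta m}\,e^{d(W_j-U_j)} .
$$
Consider the rectangle $[m,m+1/d]\times(I\cap[\rho-1/d,\rho+1/d])$ in the same layer. For large $d$ it lies in $\mathcal G\cup\mathcal B$, and $W_j$ varies on it by $O(1/d)$.

Since $\eta\ge0$, formula (14) shows that the rectangle's expected contribution is at least a constant times $d^{-2}e^{\zeta d}F$. By (17), that contribution is at most $2\bar f_i(x)$. Hence $F\le O(d^2e^{-\zeta d})\bar f_i(x)$.

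The variance of a nonnegative Poisson sum is at most its mean times the supremum of its terms. The contribution of $\mathcal G$ therefore has mean $\bar f_i(x)$ and variance $O(d^2e^{-\zeta d})\bar f_i(x)^2$. Chebyshev's inequality completes the proof of the first bound.

Because $|z|\le\sqrt{vd}$, the same three estimates give $|g_i-\bar g_i|\le e^{-\Omega(d)}\bar f_i$ with probability $1-e^{-\Omega(d)}$. The second bound follows from
$$
\frac{g_i}{f_i}-\frac{\bar g_i}{\bar f_i}=\frac{g_i-\bar g_i}{\bar f_i}+\frac{g_i}{f_i}\cdot\frac{\bar f_i-f_i}{\bar f_i},\qquad \Big|\frac{g_i}{f_i}\Big|\le\sqrt{vd}. \qquad∎
$$

**Lemma B.3.** *There is a deterministic law $\bar p$ with $\mathbb E\,\mathrm{TV}(p_{t_T},\bar p)\le e^{-\Omega(d)}$. Moreover, $\nu(\mathbb R^d)=\Omega(d^{-1/2})$ with probability $1-e^{-\Omega(d)}$.*

*Proof.* Work at level $i=n$. Take $z$ from the measure $\mathbb E\nu$, labelled by its layer, and put $x=z+\sqrt{t_n}\xi$. Then $\int(\mathbb Ef_n-\bar f_n)$ is the mass of the event that the cell of $z$ relative to $x$ lies outside $\mathcal G$.

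Fix any $\chi>0$. Up to mass $e^{-\Omega(d)}$, the point $z$ belongs to layer $n$ and has $|\rho-\rho_0|\le\chi$. This is because $a_j>0$ for $j<n$ and $\kappa>0$ away from $\rho_0$.

By Gaussian concentration, up to further mass $e^{-\Omega(d)}$, the ratio $m^2/\rho=\langle z,x\rangle^2/(|z|^2|x|^2)$ is within $\chi$ of $\rho/(\rho+t_n)$. For small $\chi$, the value of $U_n$ is then close to the right side of (16), so the cell lies in $\mathcal G$. Thus $\int(\mathbb Ef_n-\bar f_n)\le e^{-\Omega(d)}$.

By Lemma B.2, pointwise in $x$,
$$
\mathbb E|f_n-\mathbb Ef_n|=2\,\mathbb E(\mathbb Ef_n-f_n)_+\le2(\mathbb Ef_n-\bar f_n)+e^{-\Omega(d)}\bar f_n .
$$
Hence $\mathbb E\|f_n-\mathbb Ef_n\|_1\le e^{-\Omega(d)}$.

Finally, $\int f_n=\nu(\mathbb R^d)$ and $\int\mathbb Ef_n\ge\int_Ie^{-d\kappa}\,d\rho=\Omega(d^{-1/2})$. Markov's inequality gives the claim on the mass. Normalising and convolving with $\mathcal N(0,(t_T-t_n)I)$ gives the first claim. ∎

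### B.4 Conclusion

For each realisation of $\nu$, define an oracle by
$$
\hat s_i(x)=\begin{cases}\bar s_i(x)&\text{if }\sqrt{t_i}\,|\bar s_i(x)-s_{t_i}(x)|\le e_d,\\ s_{t_i}(x)&\text{otherwise.}\end{cases}
$$
It has tolerance $e_d$. Since $e_d\ge e^{-o(d)}$, Lemma B.2 shows that $\hat s_i(x)=\bar s_i(x)$ with probability $1-e^{-\Omega(d)}$ at each fixed $(i,x)$.

Take any sampler. Its *null run* answers score calls by $\bar s_i$, takes draws from $\bar p$, and returns $0$ if it would exceed $\lceil dN_d\rceil$ calls. The null run is independent of $\nu$.

Couple the real run to it using the same internal randomness and maximally coupled draws. The real run exceeds $\lceil dN_d\rceil$ calls with probability at most $1/d$. By Lemmas B.2 and B.3 and a union bound over the calls of the null run, the two outputs agree with probability at least
$$
1-1/d-\lceil dN_d\rceil e^{-\Omega(d)}=1-o(1).
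$$

Let $E_\nu=\{x:f_0(x)\le2\bar f_0(x)\}$. The null output is independent of $\nu$, so by Lemma B.2 it lies in $E_\nu$ with probability $1-o(1)$. Hence some realisation of $\nu$ has both $q(E_\nu)\ge1-o(1)$ and $\nu(\mathbb R^d)=\Omega(d^{-1/2})$.

At level $0$ the class $\mathcal G$ is exactly layer $0$, so $\int\bar f_0=ve^{-da_0}$. For this realisation,
$$
p_{t_0}(E_\nu)\le O(\sqrt d)\,e^{-da_0}.
$$
Inequality (1) now gives $\mathrm{KL}(q\|p_{t_0})\ge(a_0-o(1))d$, uniformly over samplers. Since $a_0=(1-6\varepsilon)K$, the proposition follows. ∎

## C Proofs of the Theorems

For fixed $\mathcal T$ and $\alpha$, Algorithm 1 respects the budget $N_d$ once $d$ is large. Also, $\epsilon_\alpha\to0$ when $d\to\infty$ and then $\alpha\to0$. We may therefore drop $\epsilon_\alpha$ when using Proposition 3.1 to bound $\mathcal R$.

### C.1 Proof of Theorem 2.1

The upper bound is Proposition 3.1(a) with $q_T=p_{t_T}$.

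For the lower bound, fix $\varepsilon$ and take $n=T$. Condition (5) holds for all large $v$, because $K\le\sum_ic(t_i/t_{i-1})$. We have $\mathcal R_{\infty,d}\ge\mathcal R_{v,d}$ and $\mathcal L_v(t,t')\to c(t/t')$. Apply Proposition 3.2, let $v\to\infty$, and then let $\varepsilon\to0$.

The claim about the minimiser follows from strict convexity of $u\mapsto c(e^u)$. ∎

### C.2 Proof of Theorem 2.2

With fixed endpoints, $H\to0$ as the mesh tends to zero. Also $\lambda_i\ge t_{\min}\sqrt{\delta(t_{\max})}\,h_i$, so $H^{3/2}=o(\sum_i\lambda_i^2)$. Proposition 3.1(b) with $k_0=0$ gives the upper bound.

For the lower bound, $K\le H/4\to0$, so (5) eventually holds for each fixed $\varepsilon$. Bounding the denominator in $\mathcal L_v$ by its value at $g=1/t_{i-1}$ gives
$$
\mathcal L_v(t_i,t_{i-1})\ge\frac{\delta(t_{i-1})(t_i-t_{i-1})^2}{(1+h_i)^2}\ge\frac{\lambda_i^2}{(1+h_i)^2}. \tag{18}
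$$
Now apply Proposition 3.2 with $n=T$ and let $\varepsilon\to0$. ∎

### C.3 Proof of Theorem 3.1

*(i)* By the mean value theorem, $T\sum_i\lambda_i^2$ is a Riemann sum for $\int_0^1((\psi\circ\varphi)')^2=E(\varphi)$. Theorem 2.2 gives the limit. By Cauchy–Schwarz, $E(\varphi)\ge\Lambda^2$, with equality exactly when $\psi\circ\varphi$ is affine. Solving for $\varphi$ gives (4).

*(ii), lower bound.* Fix $t_*>t_0$. Given a schedule with at most $T$ steps, add $\lceil\sqrt T\rceil$ equally spaced levels in $(t_0,t_*]$, ending at $t_*$. Also allow draws from the highest level. These changes can only help the sampler.

Apply Proposition 3.2 with $t_n=t_*$, so that $n\le T+\lceil\sqrt T\rceil$. The mesh below $t_*$ tends to zero uniformly over the original schedules. Hence (5) holds for large $T$, and (18) with Cauchy–Schwarz gives
$$
\inf_{\mathcal T}\mathcal R_v^\circ(\mathcal T)\ge(1-o(1))\frac{(\psi(t_0)-\psi(t_*))^2}{T+\lceil\sqrt T\rceil}.
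$$
Multiply by $T$, let $T\to\infty$, and then let $t_*\to\infty$.

*(ii), upper bound.* Put $T'=\lceil T^{3/4}\rceil$. On $[t_0,t_0T^2]$, take the union of two grids: one with $T-T'$ equal steps in $\psi$, and one with $T'$ equal steps in $\log t$. The union has at most $T$ steps and satisfies
$$
\sum_i\lambda_i^2\le\frac{\psi(t_0)^2}{T-T'},\qquad H=O(T^{-3/4}\log^2T).
$$
Start Algorithm 1 from $\mathcal N(0,t_0T^2I)$, so that no draw from the data path is needed. Convexity of KL gives $k_0\le v/(2t_0T^2)$. Thus $k_0+(H+k_0)^{3/2}=o(1/T)$, and Proposition 3.1(b) gives
$$
\mathcal R_v^\circ\le(1+o(1))\,\psi(t_0)^2/T. \qquad∎
$$
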